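# Exact Community Recovery in Bipartite Networks by Laplacian Co-Clustering: Sharp Thresholds and the Choice of Regularizer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral co-clustering usually begins by dividing the bi-adjacency matrix by square roots of regularized degrees. Whether this yields exact recovery in stochastic co-blockmodels has been open. We answer the question for all row and column regularizers and all aspect ratios. In the symmetric two-community model we determine the sharp threshold of every regularizer, including the constant in the localization transition of the plain singular value decomposition. In the degree-corrected model with bounded heterogeneity we give a necessary and sufficient condition on the regularizers. Those that satisfy it achieve exact recovery at the optimal sparsity, with constants independent of the number of communities and without diagonal deletion. When one side has bounded average degree, the unregularized Laplacian and the default average-degree regularizer both violate the condition, and can merge entire communities however large the network is. Regularizing by the geometric mean of the two average degrees repairs this at every aspect ratio.

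## 1. Introduction

Documents and words, customers and products, and authors and papers all form bipartite networks, and one side is often far larger than the other. The standard models for their communities are the stochastic co-blockmodel (ScBM) and its degree-corrected version (DCScBM) of Rohe et al. (2016). Suppose there are $n$ row nodes of average degree $a$ and $m$ column nodes of average degree $b$. The rows can be clustered without error once $\Delta=ab/(1+b)$ is a large enough multiple of $\log n$, and this order is necessary (Zhou and Amini, 2020; Ndaoud et al., 2022; Braun and Tyagi, 2023). This allows $b\to0$, where the column labels cannot be estimated.

Two kinds of spectral method have been studied. The first takes singular vectors of a degree-normalized matrix, as in correspondence analysis, the method of Dhillon (2001), and the regularized method DI-SIM of Rohe et al. (2016). DI-SIM is known to misclassify a vanishing fraction of the nodes when degrees are large enough. For undirected graphs, Su et al. (2020) and Deng et al. (2021) proved exact recovery by Laplacian methods.

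The second kind deletes the diagonal of the Gram matrix. Florescu and Perkins (2016) proposed this after showing that the singular vectors of the bi-adjacency matrix localize at edge density $n^{-2/3}m^{-1/3}$, up to a logarithmic factor. Cai et al. (2021) proved exact recovery with diagonal deletion, and Braun (2023) reached the optimal order of sparsity under ScBM. Qing (2026) covered DCScBM, under stronger conditions.

Qing (2026) asks whether Laplacian methods also achieve exact recovery, and names two obstacles: they keep the biased diagonal, and normalization makes the entries dependent. That paper also asks about logarithmic degrees, about more communities, and about using the bi-adjacency matrix directly.

We answer these questions by analyzing the whole family

$$L=(D_y+\tau_yI)^{-1/2}A\,(D_z+\tau_zI)^{-1/2},\qquad \tau_y,\tau_z\in[0,\infty].\tag{1}$$

Theorem 1 gives the sharp threshold of each member in the symmetric model, at every aspect ratio. Theorems 2 and 3 show that under DCScBM success is governed by the single quantity

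$$\chi=\frac{\tau_y}{b(a+\tau_y)}+\frac1{1+b+\tau_z}.$$

If $\chi$ is small, exact recovery holds at the optimal order $\Delta\asymp\log n$. Otherwise some three-community model defeats the method, however large $\Delta$ is. For bounded $b$, the admissible range is $\tau_y\ll ab$ and $\tau_z\gg1$, which excludes the usual choices.

Several ingredients have precedents. Scaling count data by square roots of marginal sums is known to equalize noise variances (Liu et al., 2018; Ke and Wang, 2024). Our failure mechanism resembles the one von Luxburg et al. (2008) found for the *unnormalized* graph Laplacian. We use the leave-one-out method of Abbe et al. (2020), and a decomposition in the spirit of Feige and Ofek (2005) and Le et al. (2017). The two obstacles are removed by an identity for the diagonal (Lemma 1) and a deterministic bound on the effect of one row on the normalization (Lemma 6).

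Section 2 treats ScBM, Section 3 treats DCScBM, and Section 4 concludes. The proofs are in the appendices.

**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{2,\infty}$ for the largest row norm. Eigenvalues $\lambda_k$ and singular values $\sigma_k$ are in decreasing order. The positive constants $c,C$ may change between occurrences. "W.h.p." means with probability tending to one as $n\to\infty$. We put $\psi(x)=e^x-1-x$.

## 2. Stochastic Co-Blockmodels

### 2.1 Model and Algorithm

**Definition 1.** Let $Y\in\{0,1\}^{n\times K}$ and $Z\in\{0,1\}^{m\times K_z}$ be the membership matrices of row labels $y_i$ and column labels $z_j$, with no empty community. Let $B$ be a nonnegative $K\times K_z$ matrix of rank $K$. Under ScBM, $A$ has independent Bernoulli entries with mean $\Omega=\rho YBZ^\top$.

Let $d_i$ and $\tilde d_j$ be the row and column sums of $A$, with $D_y=\operatorname{diag}(d_i)$ and $D_z=\operatorname{diag}(\tilde d_j)$. Their expectations are $a_i$ and $b_j$, and the averages of these are $a$ and $b$, so $na=mb$. In (1), an infinite regularizer means that the factor is omitted, and $0^{-1/2}=0$.

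**Algorithm 1** (DI-SIM with two regularizers).

1. Compute the leading $K$ left singular vectors $\widehat U$ of $L$.
2. Scale each nonzero row of $\widehat U$ to unit length, giving $\widehat U_*$.
3. Return a partition of the rows of $\widehat U_*$ into $K$ clusters that minimizes the $k$-means objective.

Exact recovery means that the output is the true partition. To analyze the algorithm, put

$$R_i=\frac{d_i+\tau_y}{a+\tau_y},\qquad \omega(x)=\frac{1+b+\tau_z}{x+\tau_z},\qquad \chi_y=\frac{\tau_y}{b(a+\tau_y)},\qquad\chi_z=\frac1{1+b+\tau_z},$$

with limiting values at infinity. Thus $\chi=\chi_y+\chi_z$. Define

$$H_{ik}=\mathbf 1\{i\ne k\}\sum_j\omega(\tilde d_j)A_{ij}A_{kj},\qquad h_i=\sum_j\omega(\tilde d_j)A_{ij},\qquad r_i=\sum_kH_{ik}.$$

With $R=\operatorname{diag}(R_i)$, the columns of $\widehat U$ are the leading eigenvectors of

$$M=(ab)^{-1}R^{-1/2}\bigl(H+\operatorname{diag}(h_i)\bigr)R^{-1/2},\tag{2}$$

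which is a positive multiple of $LL^\top$. We write $G$ for the off-diagonal part of $M$. It carries a signal of constant order.

**Lemma 1.** *We have $d_i-aR_i=b\chi_y(d_i-a)$ and $h_i-d_i=\chi_z(bh_i-r_i)$. Hence, if $R_i>0$,*

$$M_{ii}=\frac1b+\frac{b\chi_y(d_i-a)+\chi_z(bh_i-r_i)}{abR_i}.\tag{3}$$

The term $1/b$ can be huge, but it does not affect eigenvectors. The remaining term is of order at most $\chi$.

### 2.2 Exact Recovery Threshold

The *symmetric model* has a balanced vector $y\in\{\pm1\}^n$, independent uniform signs $z_j$, and

$$\Omega_{ij}=\rho(1+\delta y_iz_j)$$

for a fixed $\delta\in(0,1)$. Here $a=m\rho$ and $b=n\rho$, and expectations include the average over $z$. In this section the regularizers are arbitrary deterministic sequences, and we assume

$$\rho\to0,\qquad\liminf\Delta/\log n>0,\qquad\liminf a/\log n>1.\tag{4}$$

The last condition rules out isolated rows. Define

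$$T_i=y_i(Hy)_i,\qquad S_i=\lambda R_i-h_i,\qquad\text{where }\lambda=\mathbb E(h_i+T_i).$$

The statistic $T_i$ is the weighted vote for the correct label of node $i$. The statistic $S_i$ measures how far $M_{ii}$ lies below the informative eigenvalue. Each is a constant plus a sum of $m$ i.i.d. terms. For $X\in\{S,T\}$, put

$$\gamma(X)=\frac1{ab}\,\sup_{t>0}\frac{-\log n-\log\mathbb Ee^{-tX_1}}{t}.$$

This deterministic number is the value of $\min_iX_i/(ab)$ predicted by Chernoff's bound.

**Theorem 1.** *Consider the symmetric model under (4).*

*(i) Suppose $\liminf\gamma(S)>0$. Then w.h.p., for a suitable sign of the second singular vector and uniformly in $i$,*

$$\sqrt n\,y_i\widehat U_{i2}=\sqrt{R_i}\;T_i/S_i+o(1),\tag{5}$$

*and Algorithm 1 misclassifies $o(n)$ nodes. It achieves exact recovery w.h.p. if $\liminf\gamma(T)>0$, and fails to do so w.h.p. if $\limsup\gamma(T)<0$.*

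*(ii) Suppose $\limsup\gamma(S)<0$. Then $\|\widehat U^\top y\|/\sqrt n\to0$ in probability.*

### 2.3 Explicit Thresholds

"Above" and "below" a threshold $x=x'$ mean $\liminf x/x'>1$ and $\limsup x/x'<1$.

**Corollary 1.** *Consider the symmetric model under (4).*

*(i) Let $b\to0$ and $\tau_y=O(ab)$, with $\tau_z$ arbitrary. Algorithm 1 achieves exact recovery w.h.p. above the threshold*

$$\bigl(1-\sqrt{1-\delta^4}\bigr)\,nm\rho^2=\log n.$$

*Below it, every estimator fails w.h.p. when $y$ is uniform over balanced vectors.*

*(ii) Let $b\to0$, $\tau_y/(a+\tau_y)\to\pi>0$ and $(1+\tau_z)/(2+\tau_z)\to w$. Algorithm 1 achieves exact recovery w.h.p. above the threshold*

$$\delta^4n^2m\rho^3=2(\pi/w)^2\log n.$$

*Below it, $\|\widehat U^\top y\|/\sqrt n\to0$ in probability.*

*(iii) Let $b\to\infty$. For all regularizers, Algorithm 1 achieves exact recovery w.h.p. above the threshold $(1-\sqrt{1-\delta^2})\,m\rho=\log n$, and fails w.h.p. below it.*

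The threshold in (iii) is the Chernoff–Hellinger threshold for an oracle that knows $z$ (Abbe and Sandon, 2015; Zhou and Amini, 2020). Part (ii) with $\pi=w=1$ places the transition of Florescu and Perkins (2016) at

$$\rho=\Bigl(\frac{2\log n}{\delta^4n^2m}\Bigr)^{1/3}.$$

There the plain SVD jumps from zero correlation to exact recovery. DI-SIM with $\tau_y=a$ has a threshold of the same order. It exceeds the optimal density in (i) by a factor of order $(m/(n\log n))^{1/6}$.

## 3. Degree-Corrected Stochastic Co-Blockmodels

### 3.1 Model

**Definition 2.** DCScBM is the model of Definition 1 with $\Omega=\Theta_yYBZ^\top\Theta_z$, where $\Theta_y=\operatorname{diag}(\theta_y(i))$ and $\Theta_z$ are positive diagonal matrices.

Let $n_{\min}$ be the smallest row community size and $\kappa=\sigma_1(\Omega)/\sigma_K(\Omega)$. Let $\eta$ bound the ratio of the largest to the smallest member in each of four families: the row community sizes, the $\theta_y(i)$, the $a_i$, and the $b_j$. Algorithm 1 is unchanged.

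### 3.2 Theoretical Guarantees

**Theorem 2.** *Under DCScBM, put*

$$\mathcal E=\kappa^2\Bigl(\sqrt{\frac{\log n}{\Delta}}+\chi+\frac1{\sqrt{n_{\min}}}\Bigr).$$

*There are constants $c,C$, depending only on $\eta$, such that the following holds with probability at least $1-Cn^{-10}$. Simultaneously for all $(\tau_y,\tau_z)$ with $\mathcal E\le c$, there is an orthogonal matrix $O$ with*

$$\|\widehat U_*-YO\|_{2,\infty}\le C\mathcal E,$$

*and Algorithm 1 achieves exact recovery.*

The bound contains neither $\log m$ nor a factor of $K$ or $K_z$. Since it is simultaneous, the regularizers may be chosen from the data. The next theorem shows that the term $\chi$ is necessary.

**Theorem 3.** *Fix $\chi_0>0$. Take any deterministic sequence $(n,m,a,b,\tau_y,\tau_z)$ with $n,m$ divisible by 6, $na=mb$, $\Delta/\log n\to\infty$ and $\chi\ge\chi_0$. For each statement below there is a sequence of ScBMs for which it holds, with these values of $n,m,a,b$, three equal row communities, $\eta\le3$ and $\kappa\le C(\chi_0)$.*

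*(i) W.h.p., all $2n/3$ rows of $\widehat U_*$ in communities 2 and 3 are identical.*

*(ii) The entries of $B$ are positive constants, and the contrast $v=Y_{:,2}-Y_{:,3}$ satisfies $\|\widehat U^\top v\|/\|v\|\to0$ in probability.*

**Corollary 2.**

*(i) Take a sequence as in Theorem 3, with no assumption on $\chi$. Algorithm 1 achieves exact recovery w.h.p. in all corresponding DCScBMs with bounded $K,\eta,\kappa$ if and only if $\chi\to0$.*

*(ii) Under DCScBM, suppose $\Delta\ge C\kappa^4\log n$ and $n_{\min}\ge C\kappa^4$, where $C=C(\eta)$. Choose either $(\tau_y,\tau_z)=(0,\infty)$ or*

$$\tau_y=\tau_z=\frac{\sum_{i,j}A_{ij}}{\sqrt{nm}}.\tag{6}$$

*Then Algorithm 1 achieves exact recovery with probability at least $1-Cn^{-10}$.*

Rule (6) is the geometric mean of the two observed average degrees. It is invariant under transposition. So if $K_z=K$ and the conditions also hold for $A^\top$, one SVD recovers both sides.

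| Normalization | $(\tau_y,\tau_z)$ | Order of $\chi$ | Corollary 2(i) gives success |
|---|---|---|---|
| None (plain SVD) | $(\infty,\infty)$ | $1/b$ | iff $b\to\infty$ |
| Dhillon; correspondence analysis | $(0,0)$ | $1/(1+b)$ | iff $b\to\infty$ |
| DI-SIM, average row degree | $(a,a)$ | $1/b$ | iff $b\to\infty$ |
| DI-SIM, average column degree | $(b,b)$ | $1/(1+b)$ | iff $b\to\infty$ |
| Rows only | $(0,\infty)$ | $0$ | always |
| Geometric mean | $(\sqrt{ab},\sqrt{ab})$ | at most $1/\sqrt{ab}$ | always |

**Remark 1** (Many communities). Consider a balanced ScBM with $m\asymp n$ and $B=(I+\mathbf 1\mathbf 1^\top/K)/2$. Then $a\asymp b\asymp\rho n/K$, and Corollary 2(ii) applies whenever $K\le c\rho n/\log n$. The conditions of Qing (2026) require $K=o(\sqrt{\rho n/\log n})$. Our range has the optimal order, since isolated rows appear once $K\ge C\rho n/\log n$.

## 4. Conclusion

Laplacian co-clustering achieves exact recovery at the optimal sparsity, and with suitable regularizers the normalization itself removes the diagonal bias. When column degrees are bounded, heavy row regularization and light column regularization each bring the bias back. Rule (6) avoids both effects and agrees with the default of DI-SIM for square matrices.

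Three points are left open. We have not treated unbounded $\eta$, where regularization also serves to protect nodes of very low degree. Theorem 1 does not cover the boundaries $\gamma\to0$. Its part (ii) concerns the singular subspace, and does not exclude a nonlinear rounding that extracts information from very small entries.

## Appendix A. Technical proofs under ScBM

Given $z$, the symmetric model is covered by Lemmas 4–6 in Appendix B.4, whose proofs do not use this appendix. Write $N_{ij}=\tilde d_j-A_{ij}$ and $H(i,J)=\sum_{k\in J}H_{ik}$. Random $o(\cdot)$ and $O(\cdot)$ bounds hold in probability.

By Lemma 5, (4) and the binomial lower tail bound, w.h.p. all $i$ satisfy

$$c\le R_i\le C,\qquad d_i\le Ca,\qquad r_i\le Cab.\tag{7}$$

Put $\bar\omega=\mathbb E\omega(2+\tilde d_1)\asymp1$. Lemma 4 gives

$$\mathbb EH_{ik}=(1+O(1/n))\,\bar\omega\,\frac{ab}n\,(1+\delta^2y_iy_k)\qquad(i\ne k).\tag{8}$$

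Thus $\mathbb ES_i=\mathbb ET_i=(\delta^2\bar\omega+o(1))ab$ and $\mathbb Er_i=(\bar\omega+o(1))ab$. Also $\operatorname{Var}R_i\le1/a$ and $\operatorname{Var}r_i\le Cab(1+b)=o(a^2b^2)$.

### A.1 Proof of Lemma 1

The first identity follows from the definition of $R_i$. For the second, sum $\omega(x)-1=\chi_z\omega(x)(b-(x-1))$ at $x=\tilde d_j$ over the neighbors $j$ of $i$. Adding the two identities and dividing by $abR_i$ gives (3). ∎

### A.2 Proof of Theorem 1

Put $U=(\mathbf 1,y)/\sqrt n$ and

$$\widetilde M=M-\frac{\lambda}{ab}I=G-\operatorname{diag}\Bigl(\frac{S_i}{abR_i}\Bigr).$$

By (8) and Lemma 2(b),

$$\|G-\bar\omega R^{-1/2}U\operatorname{diag}(1,\delta^2)U^\top R^{-1/2}\|=o(1).\tag{9}$$

In particular $\|G\|_{2,\infty}=o(1)$. We also have $\|R^{1/2}U-U\|_F=o(1)$ and

$$(\widetilde MR^{1/2}\mathbf 1)_i=\frac{r_i-S_i}{ab\sqrt{R_i}},\qquad(\widetilde MR^{1/2}y)_i=\frac{y_i(T_i-S_i)}{ab\sqrt{R_i}}.\tag{10}$$

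*Part (ii).* Let $s\ge ab$ be the scale of $S$ in Lemma 3. That lemma provides two nodes with $S_i\le-cs$. Interlacing with their $2\times2$ submatrix gives $\lambda_2(\widetilde M)\ge cs/(ab)$. By (10) and the variance bounds of Lemma 3, $\|\widetilde MR^{1/2}y\|=o(\sqrt n\,s/(ab))$. Hence

$$\|\widehat U^\top R^{1/2}y\|\le\|\widetilde MR^{1/2}y\|/\lambda_2(\widetilde M)=o(\sqrt n),$$

which proves (ii).

*Part (i).* Lemma 3 gives $cab\le S_i\le Cab$ for all $i$, so (9) implies $\lambda_3(\widetilde M)\le-c$. By (10) and the variance bounds, the columns of $R^{1/2}U$ are approximate eigenvectors with eigenvalues $\bar\omega(1-\delta^2)$ and $0$, and with residuals $o(1)$. The two leading eigenvalues $\mu_1,\mu_2$ of $\widetilde M$ are therefore within $o(1)$ of these numbers. With suitable signs, $\|\widehat U-U\|_F=o(1)$.

Put $\nu=\|\widehat U\|_{2,\infty}$, so $n^{-1/2}\le\nu=o(1)$. Lemma 6 gives $\widehat U_{-i}=U^{(i)}Q_i+E_i$ with $\|E_i\|_F=o(\nu)$. Pad $U^{(i)}$ with a zero row. Uniformly in $i$,

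$$\|(I-UU^\top)U^{(i)}\|_F=o(1),\qquad U^\top U^{(i)}Q_i=I+o(1).$$

Let $J_i$ consist of those $k\ne i$ for which $|R_k-1|>\alpha_n$, or for which row $k$ of $(I-UU^\top)U^{(i)}$ has norm above $\alpha_n/\sqrt n$. If $\alpha_n\to0$ slowly enough, then w.h.p. $|J_i|\le\alpha_nn$ for all $i$. Replace $J_i$ by the empty set when it is larger. Since $J_i$ does not depend on row $i$, Lemma 2(a) gives $\max_iH(i,J_i)=o(ab)$.

Row $k\neq i$ of $R^{-1/2}U^{(i)}Q_i$ differs from row $k$ of $U$ by $o(n^{-1/2})$ outside $J_i$, and by $O(\nu)$ inside it. With (7) and the bound on $E_i$, this gives

$$\|HR^{-1/2}\widehat U-HU\|_{2,\infty}=o(ab\nu).$$

The eigenvector equation now reads

$$\Bigl(\mu_l+\frac{S_i}{abR_i}\Bigr)\widehat U_{il}=\frac{(HU)_{il}}{ab\sqrt{R_i}}+o(\nu),\qquad l=1,2.$$

The coefficient on the left lies in $[c,C]$. Thus $\nu\le C/\sqrt n$, and (5) follows.

The rows of $\widehat U_*$ converge in mean square to $(1,y_i)/\sqrt2$. So the optimal $k$-means cost is $o(n)$, the centers converge to $(1,\pm1)/\sqrt2$, and $o(n)$ nodes are misclassified. By (5), a node with $T_i\ge cab$ is classified correctly, and a node with $T_i\le-cab$ is not. Lemma 3 applied to $T$ completes the proof. ∎

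### A.3 Proof of Corollary 1

We may pass to a subsequence on which all parameters below converge. Let $\Delta/\log n\to u\in(0,\infty]$, and read formulas at $u=\infty$ as limits. Suppose that

$$(\log n)^{-1}\log\mathbb E\exp\bigl(-tX_1\log n/(ab)\bigr)\to\varphi_X(t).$$

If $\inf_{t>0}\varphi_X<-1$, then $\liminf\gamma(X)>0$. If $\inf_{t>0}\varphi_X>-1$ and $\varphi_X(t)>0$ for some $t>0$, convexity gives $\limsup\gamma(X)<0$. We compute these limits from (13). Lemma 4 supplies the uniform integrability.

Let $b\to0$, so that $\bar\omega\to w\in[1/2,1]$. Given $A_{ij}=1$, column $j$ has exactly one other neighbor, with the same or the opposite label, with probability $(1\pm\delta^2+o(1))b/2$. The event $N_{ij}\ge2$ contributes $o(1)$ to (13). If $v_0=\lim\chi_y^2\log n/a$ is finite, we obtain

$$\varphi_T(t)=u\Bigl(\cosh\frac{wt}u-\delta^2\sinh\frac{wt}u-1\Bigr),\qquad\varphi_S(t)=-\delta^2wt+\frac{v_0t^2}2+u\,\psi\Bigl(-\frac{(1-w)t}u\Bigr).$$

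The infimum of $\varphi_T$ is $-u(1-\sqrt{1-\delta^4})$.

*Part (i).* Here $v_0=0$. Put $x=\delta^2$. Since $1-w\le w$,

$$-\inf\varphi_S\ge u\bigl(x+(1-x)\log(1-x)\bigr)\ge u\bigl(1-\sqrt{1-x^2}\bigr).$$

The last inequality is $2e^q-1\ge(1+q)^2$ at $q=-\log(1-x)$. Theorem 1 now gives success above the threshold.

For the converse we use a swap argument, as in Abbe et al. (2016). Write the two edge odds as $\rho'(1\pm\delta')$, where $\delta'\to\delta$. Over balanced $y$, the likelihood of a column with support $J$ is proportional to

$$\prod_{i\in J}(1+\delta'y_i)+\prod_{i\in J}(1-\delta'y_i).$$

Take $\omega\equiv1$. The contribution $r_i'$ to $r_i$ from columns of degree at least three satisfies $\mathbb Ee^{tr_i'}\le\exp(C_tab^2)$ for each fixed $t$. Hence $\max_ir_i'=o(ab)$.

Below the threshold, Lemma 3 gives nodes $i,k$ with opposite labels and $T_i,T_k\le-cab$. Moreover $H_{ik}=o(ab)$ by (9). Swapping their labels changes the log-likelihood by

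$$-(T_i+T_k)\log\frac{1+\delta'^2}{1-\delta'^2}+o(ab)>0.$$

So the maximum a posteriori estimator fails w.h.p., and no estimator has a larger success probability.

*Part (ii).* Here $v_0=\lim\pi^2\log n/(ab^2)$. If $v_0=\infty$, Lemma 3 gives $\limsup\gamma(S)<0$. Otherwise $u=\infty$, so $\liminf\gamma(T)>0$ and $\inf\varphi_S=-\delta^4w^2/(2v_0)$. Apply Theorem 1.

*Part (iii).* Now $\bar\omega\to1$ and $u>1$. Let $b\chi_y\to\pi$. In the notation of Lemma 3, $\xi_{ij}/b$ converges in probability to $\delta y_iz_j$ for $T$, and to $\delta^2(1-\pi)$ for $S$. Given $A_{ij}=1$, we have $y_iz_j=1$ with probability $(1+\delta)/2$. Hence

$$\varphi_T(t)=u\Bigl(\cosh\frac{\delta t}u-\delta\sinh\frac{\delta t}u-1\Bigr),\qquad\varphi_S(t)=-\delta^2\pi t+u\bigl(e^{-\delta^2(1-\pi)t/u}-1\bigr).$$

Thus $\inf\varphi_S\le-u<-1$ and $\inf\varphi_T=-u(1-\sqrt{1-\delta^2})$. ∎

### A.4 Auxiliary lemmas under ScBM

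**Lemma 2.** *Assume (4).*

*(a) Let $J_i\subset[n]\setminus\{i\}$ be determined by the rows other than $i$, with $|J_i|\le\alpha_nn$ for a deterministic sequence $\alpha_n\to0$. Then $\max_iH(i,J_i)=o(ab)$.*

*(b) $\|H-\mathbb EH\|=o(ab)$.*

*Proof.* Fix $\beta\in(0,1)$, and then a constant $t$ with $t\beta\Delta\ge4\log n$. For a large constant $\ell$, call column $j$ *regular* if $\tilde d_j\le\ell(1+b)$ and $\omega(\tilde d_j)\le\ell$. Write $H=H'+H''$, where $H'$ comes from the regular columns.

Use the notation of Lemma 4. An irregular column containing $i$ has $V>\ell/2$, and

$$\mathbb E\bigl[(e^{tW/(1+b)}-1)\mathbf 1\{V>\ell/2\}\bigr]\le\frac{2te^t}{\ell(1+b)}\mathbb E\bigl[NV^2e^{tN/(1+b)}\bigr]\le\frac{C_tb}{\ell(1+b)}.$$

For large $\ell$, each row sum $r_i''$ of $H''$ therefore satisfies $\mathbb Ee^{tr_i''/(1+b)}\le e^{t\beta\Delta/4}$. It follows that $\mathbb P(r_i''>\beta ab)\le n^{-3}$ and $\mathbb Er_i''\le\beta ab$. So w.h.p. $\|H''-\mathbb EH''\|\le2\beta ab$.

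Next let $J\not\ni i$ consist of at most $\alpha n$ rows, each of degree at most $Ca$. Then

$$H'(i,J)\le\Phi(i,J):=\ell\sum_jA_{ij}\min\Bigl\{\sum_{k\in J}A_{kj},\ \ell(1+b)\Bigr\}.$$

Conditionally on $z$ and the rows other than $i$,

$$\mathbb Ee^{t\Phi(i,J)/(1+b)}\le\exp\bigl(Ct\ell e^{t\ell^2}\alpha\Delta\bigr)\le e^{t\beta\Delta/4},\tag{11}$$

provided the constant $\alpha$ is small. Markov's inequality proves (a), since $\beta$ is arbitrary.

For (b), fix $J$ with $|J|\le\alpha n$ and expose its rows in order, stopping after a row of degree above $Ca$. Apply (11) to each row and the set of earlier rows. The probability that (7) holds and $\sum_{i\in J}H'(i,J)>2\beta ab|J|$ is at most $n^{-3|J|}$. By a union bound, w.h.p. no such $J$ exists.

In any $J$ of size at most $\alpha n$ we can therefore repeatedly remove a row whose remaining sum is at most $2\beta ab$. This writes $H'_{J,J}=P+P^\top$, where $P$ has row sums at most $2\beta ab$ and column sums at most $Cab$. Hence $\|H'_{J,J}\|\le C\sqrt\beta\,ab$.

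Let $|J_0|=\lfloor c\alpha\beta n\rfloor$ and $J=J_0\cup\{i:H'(i,J_0)>\beta ab\}$. By (7), $|J|\le\alpha n$. The block $H'_{J^c,J_0}$ has row sums at most $\beta ab$ and column sums at most $Cab$. With (8), we obtain

$$\|(H'-\mathbb EH')_{:,J_0}\|\le C\sqrt\beta\,ab$$

for all such $J_0$. Given a unit vector, take for $J_0$ its largest coordinates. The others have size at most $|J_0|^{-1/2}$, so

$$\|H'-\mathbb EH'\|\le C\sqrt\beta\,ab+|J_0|^{-1}\sup_{x\in[-1,1]^n}|x^\top(H'-\mathbb EH')x|.$$

A regular column of degree at least two contributes $\omega(\tilde d_j)[(\sum_ix_iA_{ij})^2-\sum_ix_i^2A_{ij}]$ to $x^\top H'x$. Both terms are $2\ell^2(1+b)$-Lipschitz functions of the inner sums and vanish at zero. Symmetrize over columns with random signs $\sigma_j$. By the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12), removing such functions costs at most twice their Lipschitz constant. The expected supremum is thus at most

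$$C\ell^2(1+b)\sum_i\mathbb E\Bigl|\sum_{j\text{ regular},\,\tilde d_j\ge2}\sigma_jA_{ij}\Bigr|\le C\ell^2(1+b)\,n\sqrt{a\min(1,b)}\le\frac{C\ell^2nab}{\sqrt\Delta}.$$

This is $o(nab)$, which proves (b). ∎

**Lemma 3.** *Assume (4). Put $s=ab$ for $X=T$, and $s=ab\max\{1,\chi_y\sqrt{\log n/a}\}$ for $X=S$. Then $\operatorname{Var}X_i=o(s^2)$, and w.h.p. $\max_i|X_i|\le Cs$. Moreover:*

*(a) If $s/(ab)\to\infty$, then $\limsup\gamma(X)<0$.*

*(b) If $\liminf\gamma(X)>0$, then $s=O(ab)$ and w.h.p. $\min_iX_i\ge cab$.*

*(c) If $\limsup\gamma(X)<0$, then w.h.p. each community contains a node with $X_i\le-cs$.*

*Proof.* Write $X_i=x_0+\sum_jA_{ij}\xi_{ij}$ with $x_0$ constant. For $T$ and $S$ respectively,

$$\xi_{ij}=y_i\,\omega(1+N_{ij})\sum_{k\ne i}A_{kj}y_k,\qquad\xi_{ij}=\frac{\lambda(1-b\chi_y)}a-\omega(1+N_{ij}).$$

In the first case $|\xi|\le b+N$. In the second, $|\xi+b\chi_y|\le C(b+N)$, because $\lambda=a+O(ab)$ by Lemma 1. Put $\zeta=\xi\log n/s$. Then

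$$|\zeta|\le\sqrt{\log n/a}+C(b+N)\log n/s\le C\bigl(1+N/(1+b)\bigr).$$

For each fixed $t$, Lemma 4 gives

$$a\,\mathbb E[\zeta^2e^{|t\zeta|}\mid z]\le C_t\log n.\tag{12}$$

Hence $\operatorname{Var}X_i\le Cs^2/\log n$.

Let $\varphi_n(t)=(\log n)^{-1}\log\mathbb Ee^{-tX_i\log n/s}$. Independence of the columns, (12) and $\rho\to0$ give

$$\varphi_n(t)=-\frac{t\,\mathbb EX_i}s+\frac a{\log n}\mathbb E[\psi(-t\zeta_{ij})\mid A_{ij}=1]+o(1).\tag{13}$$

The bound on $\max_i|X_i|$ follows from $\varphi_n(\pm1)\le C$. By (12), the functions $\varphi_n''$ are locally uniformly bounded. Passing to subsequences, we may assume that $\varphi_n\to\varphi$ locally uniformly, where $\varphi$ is finite, convex and differentiable.

(a) If $s/(ab)\to\infty$, then $b\to0$ and $\log n/a\to0$. In (13) we may replace $\zeta$ by $-\sqrt{\log n/a}$, because the difference satisfies (12) with the extra factor $(ab/s)^2$. Thus $\varphi(t)=t^2/2$, and convexity gives the claim.

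(b) By (a), $s=O(ab)$. Choose $t>0$ with $n\mathbb Ee^{-tX_1}\le e^{-2ctab}$. Jensen's inequality forces $t\ge\log n/\mathbb EX_1$. Hence $n\mathbb P(X_1\le cab)\le e^{-ctab}\to0$.

(c) There is $c_1>0$ with $1+\varphi(t)\ge c_1t$ for all $t>0$. This follows from the hypothesis if $s=O(ab)$, and from $\varphi(t)=t^2/2$ if $s/(ab)\to\infty$. The convex conjugate thus satisfies $\varphi^*(c_1)\le1$. It vanishes at $\varphi'(0)\le0$, so $\varphi^*(c_1/2)<1$.

Fix a set $J$ with $\lceil n/\log n\rceil$ nodes from each community. For $i\in J$, define $X_i',\xi',\zeta'$ by setting the other rows of $J$ to zero. If $k_j$ of those rows meet column $j$, then $|\xi_{ij}-\xi'_{ij}|\le2k_j\omega(1+N_{ij})$. By Lemma 2(a), $\max_{i\in J}|X_i-X_i'|=o(ab)$.

Given $z$ and the rows outside $J$, the $X_i'$ are independent, and identically distributed within each community. Their scaled conditional log-moment generating functions are

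$$-\frac{tx_0}s+\frac1{\log n}\sum_j\log\bigl(1+\Omega_{ij}(e^{-t\zeta'_{ij}}-1)\bigr).$$

These converge in probability to $\varphi(t)$. Indeed, (12) also holds for $\zeta'$. So replacing $\log(1+x)$ by $x$ costs $O(\rho)$ in expectation, and the resulting expression has variance $O(\rho/\log n)$. Replacing $\zeta'$ by $\zeta$ in its mean costs at most $C_t(ab/s)|J|/n=o(1)$, by Lemma 4 and exchangeability within communities.

The Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6) states that convergence to a finite differentiable $\varphi$ implies the large deviation principle with rate $\varphi^*$, here at speed $\log n$. Apply it along a subsequence on which the convergence is almost sure for all rational $t$. W.h.p. the conditional probability of $X_i'<-c_1s/4$ is at least $n^{-1+c}$. Each community provides at least $n/\log n$ independent trials, which proves (c). ∎

## Appendix B. Technical proofs under DCScBM

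Unless stated otherwise, constants depend only on $\eta$. Put $\varepsilon=\sqrt{\log n/\Delta}$ and $\bar R=\mathbb ER$. Comparing rows within one community gives

$$\Omega_{ij}\le\eta^2b/n_{\min}.\tag{14}$$

### B.1 Proof of Theorem 2

First fix the regularizers, and write $e=\mathcal E/\kappa^2$. With $\bar\omega_j$ from Lemma 4, define

$$P=(ab)^{-1}\bar R^{-1/2}\,\Omega\operatorname{diag}(\bar\omega_j)\Omega^\top\bar R^{-1/2}.$$

Its row sums are bounded, so $\|P\|\le C$. Since $\sigma_1(\Omega)\ge\mathbf 1^\top\Omega\mathbf 1/\sqrt{nm}=\sqrt{ab}$, we have $\lambda_K(P)\ge c/\kappa^2$.

Normalizing the columns of $\bar R^{-1/2}\Theta_yY$ gives an orthonormal basis $U$ of the range of $P$. Row $U_{i,:}$ is a positive multiple of $Y_{i,:}$, with norm of order $n_{\min}^{-1/2}$. In particular $\|P\|_{2,\infty}\le Cn_{\min}^{-1/2}$.

Write

$$F:=M-b^{-1}I-P=F'+(ab)^{-1}\bar R^{-1/2}(H-\mathbb EH)\bar R^{-1/2}.$$

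On the event of Lemma 5, the symmetric matrix $F'$ has absolute row sums at most $Ce$. There are three contributions:

- the diagonal of $M-b^{-1}I$ contributes $C\chi$, by (3);
- replacing $R$ by $\bar R$ in $G$ contributes $C\varepsilon$;
- the remaining deterministic error contributes $C/n_{\min}$, by Lemma 4(c) and (14).

Therefore $\|F\|\le Ce$ and $\|G\|_{2,\infty}\le Ce$. For small $\mathcal E$, the gap $\lambda_K(M)-\lambda_{K+1}(M)$ is at least $c/\kappa^2$. So are the leading $K$ eigenvalues of $P+F$, which we collect in a diagonal matrix $\widehat\Lambda$. The eigenvector equation gives

$$(I-UU^\top)\widehat U=(I-UU^\top)F\widehat U\widehat\Lambda^{-1}.\tag{15}$$

Hence $\|(I-UU^\top)\widehat U\|\le C\mathcal E$ and $\nu:=\|\widehat U\|_{2,\infty}\le1/2$.

Lemma 6 now applies. Substitute $\widehat U_{-i}=U^{(i)}Q_i+E_i$ in the second term of $F$, whose diagonal is zero. Lemma 5(c) with $X=\bar R^{-1/2}U^{(i)}$ yields

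$$\|F\widehat U\|_{2,\infty}\le Ce\bigl(\nu+n_{\min}^{-1/2}\bigr).$$

By (15),

$$\|\widehat U-UU^\top\widehat U\|_{2,\infty}\le C\mathcal E\bigl(\nu+n_{\min}^{-1/2}\bigr).$$

This implies $\nu\le Cn_{\min}^{-1/2}$. The matrix $U^\top\widehat U$ is within $C\mathcal E$ of an orthogonal matrix $O$, so

$$\|\widehat U-UO\|_{2,\infty}\le C\mathcal E\,n_{\min}^{-1/2}.\tag{16}$$

The failure probability is at most $Cn^{-20}$.

To make (16) simultaneous, round $(\chi_y,\chi_z)\in[0,1]^2$ down to a grid of mesh $n^{-5}$ and take a union bound over the grid. We have

$$1/\omega(x)=1+(x-1-b)\chi_z,\qquad R_i=d_i/a+(1-d_i/a)b\chi_y.$$

Since $b\le n$ and $\omega\le1+b$, rounding changes the weights and the $R_i$ by relative amounts $O(n^{-3})$. By (3), it changes $M$ by $O(n^{-3})$ in norm. By the Davis–Kahan theorem, it changes $\widehat U$ by $O(\kappa^2n^{-3})$ up to rotation, and (16) absorbs this.

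Scaling the rows in (16) to unit length gives the stated bound. Lemma 7 gives exact recovery. ∎

### B.2 Proof of Theorem 3

Since $\chi\le2/b$, we have $b\le2/\chi_0$. Take column communities of sizes $2m/3$, $m/6$ and $m/6$, and put

$$\rho=\frac{9b}{4n},\qquad B=\begin{pmatrix}1&0&0\\0&1+\delta&1-\delta\\0&1-\delta&1+\delta\end{pmatrix},\qquad0<\delta\le\tfrac12.$$

The expected row and column degrees are $(3a/2,3b/4)$ in the first block and $(3a/4,3b/2)$ in the second. Their averages are $a$ and $b$. Also $\eta=2$ and $\kappa=1/\delta$.

By (3) and Lemma 5, uniformly over $i$ in community $k$,

$$M_{ii}=\mu_k+o(\chi),\qquad\mu_k=\frac{f_kg_k}b,\qquad f_k=\frac{a_i}{a\bar R_i},\qquad g_k=\frac{\mathbb Eh_i}{a_i}.$$

Here $\mu_2=\mu_3$. Lemma 1 gives $f_1\ge1+b\chi_y/3$, while $3/4\le f_2\le1$. We have $g_1=\mathbb E\omega(1+N)$ with $N\sim\mathrm{Bin}(n/3-1,\rho)$, so $g_1\ge1$ by Jensen's inequality.

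In the second block, $N_{ij}$ stochastically dominates $N$ plus an independent $\mathrm{Bin}(n/3-1,\rho/2)$ variable. Using Jensen's inequality again,

$$g_1-g_2\ge(1-e^{-b/4})\,\mathbb E[\omega(1+N)-\omega(2+N)]\ge(1-e^{-b/4})\chi_z/2.$$

Thus $\mu_1-\mu_2\ge c_0\chi$, where $c_0>0$ depends only on $\chi_0$.

Write $M=M_1\oplus M_2$. Lemmas 4 and 5 give $\|G-P\|=o(1)$, with $P$ as in B.1. The matrix $P$ is positive semidefinite, and the second eigenvalue of its second block is at most $C\delta^2$. Choose $\delta$ with $C\delta^2\le c_0\chi_0/4$. Then w.h.p.

$$\lambda_3(M)\ge\lambda_{\min}(M_1)\ge\mu_1-o(\chi)>\mu_2+C\delta^2+o(\chi)\ge\lambda_2(M_2).$$

So on the second block, each column of $\widehat U$ is a multiple of the leading eigenvector of $M_2$.

That eigenvector is strictly positive. Indeed, on this block $H$ has row sums $(1+o(1))\bar r$ for some $\bar r\asymp ab$, and second eigenvalue $(\delta^2+o(1))\bar r$. Every connected component contributes an eigenvalue at least equal to the smallest row sum. There is thus one component, and the Perron–Frobenius theorem applies. The rows of $\widehat U$ in communities 2 and 3 are therefore positive multiples of one vector, which proves (i).

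For (ii), replace the zeros of $B$ by a small constant $\beta>0$, and rescale $\rho$ to preserve $a$ and $b$. Each $\Omega_{ij}$ changes by $O(\beta\rho)$, and the law of each column changes by $O(\beta)$ in total variation. Since $\omega\le1+b$, the quantities $a_i/a$, $\mathbb Eh_i/a$ and $\mathbb Er_i/(ab)$ change by $O(\beta)$, with constants depending on $\chi_0$.

By (3), $\mu_1-\mu_2\ge c_0\chi/2$ for small $\beta$. Interlacing still gives $\lambda_3(M)\ge\mu_1-o(\chi)$. By symmetry, $v$ is an eigenvector of $P$, with eigenvalue $\mu\le C\delta^2$. Hence $\|(M-(\mu_2+\mu)I)v\|=o(\chi)\|v\|$. The three leading eigenvalues of $M$ exceed $\mu_2+\mu$ by at least $c_0\chi/5$, which proves (ii). ∎

### B.3 Proof of Corollary 2

Part (i) follows from Theorem 2, and from Theorem 3 applied along a subsequence. For (ii), the choice $(0,\infty)$ has $\chi=0$. By Lemma 5(a), rule (6) is within a factor of two of $\sqrt{ab}$, which gives $\chi\le4/\sqrt{ab}\le4\varepsilon$. Theorem 2 applies in both cases. ∎

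### B.4 Auxiliary lemmas under DCScBM

**Lemma 4.** *Fix $i,j$. Put $N=\tilde d_j-A_{ij}$, $W=N\omega(1+N)$ and $V=\max\{1,\omega(1+N),N/(1+b)\}$.*

*(a) $W\le\max(b,N)\le(1+b)V$ and $W^2\le(1+b)NV^2$.*

*(b) $\mathbb E[(b+N)e^{cV}]\le Cb$. For every fixed $t>0$, $\mathbb E[(b+N)e^{tN/(1+b)}]\le C_tb$.*

*(c) The numbers $\bar\omega_j=\mathbb E\omega(2+\tilde d_j)$ lie in $[c,C]$, and for $i\ne k$,*

$$\mathbb EH_{ik}=\bigl(1+O(1/n_{\min})\bigr)\sum_j\bar\omega_j\Omega_{ij}\Omega_{kj}.$$

*Proof.* The function $x\omega(1+x)$ is increasing, and $\omega(1+x)\le1$ for $x\ge b$. This proves (a).

Since $N$ is a sum of independent Bernoulli variables with mean at most $\eta b$, we have $\mathbb Ee^{tN/(1+b)}\le\exp(\eta(e^t-1))$. Inserting a factor $N$ multiplies this bound by at most $\eta be^t$. This proves the second bound in (b).

For the first, note that $\omega(1+N)\le\max\{1,(1+b)/(1+N)\}$. This is at most $4\eta$ unless $b>2\eta$ and $N<b/(4\eta)$. If $b>2\eta$, then $\mathbb EN\ge b/(2\eta)$, so that event has probability at most $e^{-b/(16\eta)}$. On it, $V\le1+b$ and $N\le b$. This proves (b) with $c=1/(16\eta)$.

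Jensen's inequality and (b) give the bounds on $\bar\omega_j$. Let $N'=\tilde d_j-A_{ij}-A_{kj}$. Column $j$ contributes $\Omega_{ij}\Omega_{kj}\mathbb E\omega(2+N')$ to $\mathbb EH_{ik}$. By convexity of $\omega$ and (14),

$$0\le\mathbb E\omega(2+N')-\bar\omega_j\le(\Omega_{ij}+\Omega_{kj})\,\chi_z\,\mathbb EV^2\le C/n_{\min}.$$

This proves (c). ∎

**Lemma 5.** *Suppose $\Delta\ge c_0\log n$, and let constants depend also on $c_0$. Each of the following has probability at least $1-Cn^{-22}$.*

*(a) For all $i$, $b|d_i-a_i|+b|h_i-\mathbb Eh_i|+|r_i-\mathbb Er_i|\le C\varepsilon ab$. In particular $d_i,h_i\le Ca$ and $r_i\le Cab$.*

*(b) $\|H-\mathbb EH\|\le C\varepsilon ab$.*

*(c) For a given $i$ and a matrix $X$ determined by the other rows of $A$,*

$$\|(H-\mathbb EH)_{i,:}X\|\le C\varepsilon ab\bigl(\|X\|_{2,\infty}+n_{\min}^{-1/2}\|X\|\bigr).$$

*Proof.* Take $t=c\varepsilon/(1+b)$. Since $\psi(x)\le x^2e^x$ for $x\ge0$, Lemma 4 gives

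$$\sum_j\Omega_{ij}\,\mathbb E\bigl[\psi(2tW_{ij})+\psi(2tbV_{ij})\bigr]\le Ct^2ab(1+b)\le C\log n.\tag{17}$$

Note that $t\varepsilon ab=c\log n$. An exponential moment of size $n^C$ at this $t$ therefore gives a deviation bound $C'\varepsilon ab$ with the required probability.

For independent centered vectors $x_j$ in a Hilbert space, $\mathbb E\cosh(t\|\sum_jx_j\|)\le\prod_j(1+\mathbb E\psi(t\|x_j\|))$ (Pinelis and Sakhanenko, 1986). By convexity, uncentered vectors satisfy

$$\mathbb E\cosh\Bigl(t\Bigl\|\sum_j(x_j-\mathbb Ex_j)\Bigr\|\Bigr)\le\prod_j\bigl(1+\mathbb E\psi(2t\|x_j\|)\bigr).\tag{18}$$

Part (a) follows from (17) and (18).

For (b), write $H=\sum_jH^{[j]}$ as a sum over columns. Each power $(H^{[j]})^p$ is entrywise nonnegative, with $i$th row sum $A_{ij}W_{ij}^p$. Hence $\|\sum_j\mathbb E\psi(\pm tH^{[j]})\|\le C\log n$ by (17). For a fixed symmetric matrix $P$ and independent symmetric matrices $X_j$,

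$$\mathbb E\operatorname{tr}\exp\Bigl(P+\sum_jX_j\Bigr)\le\operatorname{tr}\exp\Bigl(P+\sum_j\log\mathbb Ee^{X_j}\Bigr)$$

(Tropp, 2012, Corollary 3.3, iterated). Take $P=\mp t\mathbb EH$ and $X_j=\pm tH^{[j]}$, and use $\log Q\preceq Q-I$. This gives $\mathbb E\operatorname{tr}e^{\pm t(H-\mathbb EH)}\le n^C$, which proves (b).

For (c), condition on the other rows, and let $q$ be the conditional mean of $H_{i,:}$. We have $H_{i,:}X=\sum_jA_{ij}v_j$, where the $v_j$ are now fixed and $\|v_j\|\le W_{ij}\|X\|_{2,\infty}$. Apply (18) conditionally, after dividing by $\|X\|_{2,\infty}$. The resulting bound $\prod_j(1+\Omega_{ij}\psi(2tW_{ij}))$ has expectation at most $n^C$, by (17) and independence of the columns. Thus

$$\|(H_{i,:}-q)X\|\le C\varepsilon ab\|X\|_{2,\infty}.$$

Finally, $\sqrt{n_{\min}}\,q$ is a sum over columns of independent vectors $x_j$, with

$$\|x_j\|=\sqrt{n_{\min}N_{ij}}\;\Omega_{ij}\,\omega(1+N_{ij}).$$

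By (14), $\|x_j\|\le C(1+b)V_{ij}$ and $\|x_j\|^2\le Cb\,\Omega_{ij}N_{ij}V_{ij}^2$. So $\sum_j\mathbb E\psi(2t\|x_j\|)\le C\log n$. Then (18) gives $\|q-\mathbb Eq\|\le C\varepsilon ab\,n_{\min}^{-1/2}$, which proves (c). ∎

**Lemma 6.** *Suppose $1/C_0\le R_i\le C_0$ for all $i$, and let constants depend only on $C_0$. Put $g=\|G\|_{2,\infty}$, $\nu=\|\widehat U\|_{2,\infty}$ and $\Gamma=\lambda_K(M)-\lambda_{K+1}(M)$. Let $M^{(i)}$ be the matrix (2) recomputed after deleting row $i$ of $A$, keeping $a,b,\tau_y,\tau_z$. Let $U^{(i)}$ hold its leading $K$ eigenvectors, and let $\widehat U_{-i}$ be $\widehat U$ without row $i$. If $\nu\le1/2$ and $g<c\Gamma$, then $\widehat U_{-i}=U^{(i)}Q_i+E_i$, where*

$$\|Q_i\|\le1,\qquad\|Q_i^{-1}\|\le2,\qquad\|E_i\|_F\le\frac{Cg\nu}\Gamma\le\frac\nu4,\qquad\|U^{(i)}\|_{2,\infty}\le3\nu.$$

*Proof.* Deleting row $i$ raises the weight of each neighboring column from $\omega(N_{ij}+1)$ to $\omega(N_{ij})$. So $\Xi=M^{(i)}-M_{-i,-i}$ is symmetric and entrywise nonnegative. For $N\ge1$,

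$$N\bigl(\omega(N)-\omega(N+1)\bigr)=\frac N{N+\tau_z}\,\omega(N+1)\le\omega(N+1).$$

Consequently, for each $k\ne i$,

$$\sum_l\Xi_{kl}\le\frac C{ab}\sum_jA_{ij}A_{kj}\,\omega(N_{ij}+1)\le CG_{ik}.$$

Thus $\|\Xi\|\le Cg$, and interlacing gives $\lambda_{K+1}(M^{(i)})\le\lambda_K(M)-\Gamma/2$. If $\Lambda$ holds the leading eigenvalues of $M$, then

$$M^{(i)}\widehat U_{-i}-\widehat U_{-i}\Lambda=\Xi\,\widehat U_{-i}-G_{-i,i}\widehat U_{i,:}.$$

Row $k$ of the right side has norm at most $CG_{ik}\nu$, so its Frobenius norm is at most $Cg\nu$.

Put $Q_i=U^{(i)\top}\widehat U_{-i}$. Projecting the last display onto the orthogonal complement of $U^{(i)}$ gives the bound on $E_i$. Finally, $\sigma_K(Q_i)\ge\sqrt{1-\nu^2}-\nu/4\ge1/2$, and $U^{(i)}=(\widehat U_{-i}-E_i)Q_i^{-1}$. ∎

**Lemma 7.** *Let $q_1,\dots,q_K$ be orthonormal, and suppose $\|x_i-q_{y_i}\|\le1/(10\sqrt\eta)$ for all $i$. Then the true partition is the unique $k$-means minimizer for the points $x_i$.*

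*Proof.* Attach each of the $K$ optimal centers to its nearest $q_k$. A center not attached to $q_k$ is at distance at least $1/\sqrt2$ from it. We compare the cost of each community with its cost under the true partition.

- With no attached center, it pays at least $0.35\,n_{\min}$ more.
- With two or more, it saves at most $0.01\,n_{\min}$. There are no more communities of this kind than of the first kind.
- With exactly one, it pays strictly more if that center is farther than $1/2$ from $q_k$. Otherwise all its points choose that center, and it saves nothing.

At the optimum, each $q_k$ therefore has exactly one center within distance $1/2$, and the partition is the true one. ∎

## References

Abbe, E., Bandeira, A. S., & Hall, G. (2016). Exact recovery in the stochastic block model. *IEEE Trans. Inf. Theory*, 62.

Abbe, E., Fan, J., Wang, K., & Zhong, Y. (2020). Entrywise eigenvector analysis of random matrices with low expected rank. *Ann. Statist.*, 48.

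Abbe, E., & Sandon, C. (2015). Community detection in general stochastic block models: fundamental limits and efficient algorithms for recovery. *FOCS*.

Braun, G. (2023). Strong consistency guarantees for clustering high-dimensional bipartite graphs with the spectral method. arXiv:2304.06903.

Braun, G., & Tyagi, H. (2023). Minimax optimal clustering of bipartite graphs with a generalized power method. arXiv:2205.12104.

Cai, C., Li, G., Chi, Y., Poor, H. V., & Chen, Y. (2021). Subspace estimation from unbalanced and incomplete data matrices: $\ell_{2,\infty}$ statistical guarantees. *Ann. Statist.*, 49.

Dembo, A., & Zeitouni, O. (1998). *Large Deviations Techniques and Applications* (2nd ed.). Springer.

Deng, S., Ling, S., & Strohmer, T. (2021). Strong consistency, graph Laplacians, and the stochastic block model. *J. Mach. Learn. Res.*, 22.

Dhillon, I. S. (2001). Co-clustering documents and words using bipartite spectral graph partitioning. *KDD*.

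Feige, U., & Ofek, E. (2005). Spectral techniques applied to sparse random graphs. *Random Structures & Algorithms*, 27.

Florescu, L., & Perkins, W. (2016). Spectral thresholds in the bipartite stochastic block model. *COLT*.

Ke, Z. T., & Wang, M. (2024). Using SVD for topic modeling. *J. Amer. Statist. Assoc.*, 119.

Le, C. M., Levina, E., & Vershynin, R. (2017). Concentration and regularization of random graphs. *Random Structures & Algorithms*, 51.

Ledoux, M., & Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Liu, L. T., Dobriban, E., & Singer, A. (2018). ePCA: high dimensional exponential family PCA. *Ann. Appl. Stat.*, 12.

Ndaoud, M., Sigalla, S., & Tsybakov, A. B. (2022). Improved clustering algorithms for the bipartite stochastic block model. *IEEE Trans. Inf. Theory*, 68.

Pinelis, I. F., & Sakhanenko, A. I. (1986). Remarks on inequalities for large deviation probabilities. *Theory Probab. Appl.*, 30.

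Qing, H. (2026). Exact community recovery in bipartite networks. arXiv:2609.12445.

Rohe, K., Qin, T., & Yu, B. (2016). Co-clustering directed graphs to discover asymmetries and directional communities. *PNAS*, 113.

Su, L., Wang, W., & Zhang, Y. (2020). Strong consistency of spectral clustering for stochastic block models. *IEEE Trans. Inf. Theory*, 66.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12.

von Luxburg, U., Belkin, M., & Bousquet, O. (2008). Consistency of spectral clustering. *Ann. Statist.*, 36.

Zhou, Z., & Amini, A. A. (2020). Optimal bipartite network clustering. *J. Mach. Learn. Res.*, 21.
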